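# A short proof of the iteration complexity of inexact cubic-regularized primal-dual methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

X. Wang introduced the inexact cubic-regularized primal-dual method ICPD for nonconvex equality constrained optimization and analyzed it under smoothness, boundedness and nonsingularity assumptions. Under the same assumptions, we give a short proof of its finite termination and of the stationarity estimates for its output. The proof uses one Taylor expansion and one monotone potential, and it removes a hypothesis on consecutive regularization parameters. With Wang's parameter schedules, we recover the iteration bounds $\mathcal O(\epsilon^{-3})$ and $\mathcal O(\epsilon^{-4.5})$ for first- and second-order stationarity. The original algorithm stops within these bounds, but an example shows that it can stop too early, far from feasibility. If the stopping test is postponed, the same bounds hold and the output has the required accuracy, up to a constant factor that rescaling $\epsilon$ removes.

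**Keywords:** Constrained optimization, augmented Lagrangian function, cubic regularization, potential function, second-order stationarity, complexity

**Mathematics Subject Classification 2020:** 65K05, 90C30

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x):=(c_1(x),\dots,c_m(x))^T=0,\tag{1.1}$$

where $f$ and the $c_i$ are of class $C^2$ and need not be convex, and the derivatives of $f$ are known only approximately.

Penalty and augmented Lagrangian (AL) methods for (1.1) have been analyzed extensively. Xie and Wright [9] and He, Lu and Pong [3] reach approximate second-order stationary points by solving AL subproblems with Newton-CG. Sahin et al. [6] use a nonsingularity condition on the constraints to deduce near feasibility from a small AL gradient. Goyens and Grapiglia [2] use a local form of that condition to obtain first-order bounds for the quadratic penalty method.

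For unconstrained problems, the complexity analysis of cubic regularization is due to Nesterov and Polyak [4]. Wang, Zhou, Liang and Lan [8] allow derivative errors governed by the previous step length, and charge them to the previous iteration. Chen et al. [1], working on minimax problems, express this through a potential that contains the cube of the previous step. They stop when two consecutive steps are short. In [1, 8], both the objective and the regularization parameter are fixed.

The method ICPD of X. Wang [7] takes one inexact cubic step on the AL function per iteration. The multiplier, the penalty parameter and the regularization parameter all change between steps. Its main results are a termination and stationarity theorem [7, Theorem 3.1] and the resulting iteration bounds [7, Theorem 3.2]. We know of no other proof of them. To handle the changing parameters, the proof in [7] splits and reindexes a weighted sum of cubed steps, and then compares neighboring weights in two cases. This requires the additional hypothesis

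$$\sigma_{k-1}\ge 12\left(\tfrac1{18}+\mu\right)\sigma_k\tag{1.2}$$

on the regularization parameters $\sigma_k$, where $\mu\in(0,\frac1{36}]$.

### 1.1 Contributions

- We prove [7, Theorem 3.1] in full, and without (1.2), from two short lemmas. The new observation is that the steps are automatically bounded. Each growing parameter therefore multiplies a bounded quantity. Subtracting the bounds gives a potential that no parameter update can increase. The step term in this potential is adapted from [1, 8].
- We obtain descent, first-order stationarity and second-order stationarity from a single expansion of the AL function at a fixed multiplier. The characterization of global minimizers of the cubic model is not needed.
- We prove the iteration bounds of [7, Theorem 3.2] and close a gap in their derivation. The argument in [7] bounds the stopping index from above, but near feasibility also requires a lower bound. Without one, the returned point can be far from feasible (Remark 3.1). Our potential can be summed from any iteration, so postponing the stopping test needs no further analysis.

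The stochastic and adaptive variants and the subproblem solver of [7] are not treated here.

### 1.2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\nabla c=(\nabla c_1,\dots,\nabla c_m)$. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ depend only on $m$, the parameters $\mu,\theta,\beta_1$ and the constants in Assumptions 1–4 below. In Theorem 3.2 they also depend on $\iota$.

**Definition 1.1.** A point $x$ is an *$\epsilon$-FSP* of (1.1) if, for some $\lambda\in\mathbb R^m$,
$$\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon\quad\text{and}\quad\|c(x)\|\le\epsilon.$$
It is an *$\epsilon$-SSP* if, with the same $\lambda$, also
$$d^T\Big(\nabla^2f(x)+\sum_{i=1}^m\lambda_i\nabla^2c_i(x)\Big)d\ge-\sqrt\epsilon\,\|d\|^2\quad\text{for all }d\in\mathrm{Null}(\nabla c(x)^T).$$

The only result we quote is Taylor's theorem, in the form of [4, Lemma 1]. If $\nabla^2\phi$ is $M$-Lipschitz on a convex set containing $x$ and $x+s$, then

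$$\begin{aligned}
\big|\phi(x+s)-\phi(x)-\langle\nabla\phi(x),s\rangle-\tfrac12\langle s,\nabla^2\phi(x)s\rangle\big|&\le\tfrac M6\|s\|^3,\\
\|\nabla\phi(x+s)-\nabla\phi(x)-\nabla^2\phi(x)s\|&\le\tfrac M2\|s\|^2.
\end{aligned}\tag{1.3}$$

### 1.3 Organization

Section 2 recalls the method. Section 3 contains the assumptions and all proofs, and Section 4 concludes.

## 2 Algorithm framework

Given a multiplier $\lambda_k$ and a penalty parameter $\beta_k>0$, the AL function at iteration $k$ is

$$\phi_k(x):=f(x)+\Psi_k(x),\qquad\Psi_k(x):=\lambda_k^Tc(x)+\frac{\beta_k}2\|c(x)\|^2.$$

Let $g_k^0$ approximate $\nabla f(x_k)$, and let the symmetric matrix $H_k^0$ approximate $\nabla^2f(x_k)$. With $g_k:=g_k^0+\nabla\Psi_k(x_k)$ and $H_k:=H_k^0+\nabla^2\Psi_k(x_k)$, the cubic model is

$$q_k(d):=\langle g_k,d\rangle+\frac12\langle d,H_kd\rangle+\frac{\sigma_k}6\|d\|^3.$$

Let $s_k^*$ be a global minimizer of $q_k$, and fix $\bar\epsilon\in(0,1)$. The step $s_k$ must satisfy Condition A of [7]. We state it with the tolerance $\omega=\bar\epsilon^3$ used in the theorems there.

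**Condition A.** At every iteration,

$$\big|\|s_k^*\|-\|s_k\|\big|\le\bar\epsilon,\tag{2.1a}$$
$$q_k(s_k)\le q_k(s_k^*)+\tfrac1{18}\sigma_k\bar\epsilon^3,\tag{2.1b}$$
$$\big\|g_k+H_ks_k+\tfrac{\sigma_k}2\|s_k\|s_k\big\|\le\sigma_k\bar\epsilon^2.\tag{2.1c}$$

**Algorithm 2.1 (ICPD).**

*Input:* $x_0=x_1\in\mathbb R^n$, $\lambda_1=0$, $\beta_1,\rho_1,\sigma_1>0$, $\bar\epsilon\in(0,1)$ and an integer $N\ge1$.

For $k=1,2,\dots$:

1. Form $q_k$, find $s_k$ satisfying Condition A, and set $x_{k+1}=x_k+s_k$.
2. Set $\lambda_{k+1}=\lambda_k+\rho_kc(x_{k+1})$.
3. If $k\ge N$ and $\max\{\|x_{k+1}-x_k\|,\|x_k-x_{k-1}\|\}<\bar\epsilon$, stop and return $x_{k+1}$.
4. Choose $\beta_{k+1}\ge\beta_k$, $\rho_{k+1}>0$ and $\sigma_{k+1}>0$.

The algorithm of [7] is the case $N=1$. A larger $N$ postpones the stopping test and leaves the updates unchanged. The restriction $\rho_k<\beta_k$ imposed in [7] will not be needed.

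## 3 Iteration complexity

We use the assumptions of [7], except that $f$ need not be bounded below on $\mathbb R^n$ or have a Lipschitz gradient. All constants in the assumptions are positive.

**Assumption 1.** $\|\nabla f\|\le L_f$, and $\nabla^2f$ is $L_H^f$-Lipschitz.

**Assumption 2.** For each $i$, $\|\nabla c_i\|\le L_c$, $\|\nabla^2c_i\|\le L_g^c$, and $\nabla^2c_i$ is $L_H^c$-Lipschitz.

**Assumption 3.** The iterates lie in an open convex set $\mathcal X$ on which $|f|\le C$ and $\|c\|\le C$.

Write
$$t_k:=\|x_{k+1}-x_k\|,\qquad r_k:=\max\{t_{k-1},t_k,\bar\epsilon\},$$
so that $t_0=0$. The derivative errors are restricted as in [7].

**Condition B.** For some $\theta\in(0,1)$ and $\hat\epsilon\in[0,\bar\epsilon]$, at every iteration,
$$\|g_k^0-\nabla f(x_k)\|\le\theta\beta_k\max\{t_{k-1},\hat\epsilon\}^2,\qquad\|H_k^0-\nabla^2f(x_k)\|\le\theta\beta_k\max\{t_{k-1},\hat\epsilon\}.$$

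Put $R_k:=\sum_{j<k}\rho_j$ and $\alpha_k:=R_k+\beta_k$. For a fixed $\mu\in(0,\frac1{36}]$, the regularization parameter of [7, (3.21)] is

$$\sigma_k=\frac{M_k+54\theta\beta_k}{6\mu},\qquad M_k:=L_H^f+\sqrt m\,CL_H^c\alpha_k+3mL_cL_g^c\beta_k.\tag{3.1}$$

Thus $M_k\le\sigma_k/6$ and $\theta\beta_k\le\sigma_k/324$. Both $\alpha_k$ and $\sigma_k$ are nondecreasing, and $\sigma_k=\Theta(\alpha_k)$ because $\beta_1\le\beta_k\le\alpha_k$. Step 2 gives $\|\lambda_k\|\le CR_k$. Hence there is a constant $B=\mathcal O(1)$ such that

$$|\phi_k(x)|\le C+C^2\alpha_k\le B\sigma_k\quad\text{for all }x\in\mathcal X\text{ and all }k.\tag{3.2}$$

In terms of the classical multiplier estimate $y_k(x):=\lambda_k+\beta_kc(x)$ [5, Chapter 17], the derivatives of $\phi_k$ are

$$\nabla\phi_k=\nabla f+\nabla c\,y_k,\qquad\nabla^2\phi_k=\nabla^2f+\sum_{i=1}^my_{k,i}\nabla^2c_i+\beta_k\sum_{i=1}^m\nabla c_i\nabla c_i^T.\tag{3.3}$$

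The first lemma is the usual analysis of one cubic step (compare [4, 8]), applied to $\phi_k$.

**Lemma 3.1.** *Under Assumptions 1–3, Conditions A and B, and (3.1), every iteration $k$ satisfies*

$$\phi_k(x_{k+1})-\phi_k(x_k)\le\frac{\sigma_k}{216}\big(13r_k^3-30t_k^3\big),\tag{3.4}$$
$$\|\nabla\phi_k(x_{k+1})\|\le2\sigma_kr_k^2,\qquad\nabla^2\phi_k(x_{k+1})\succeq-3\sigma_kr_kI.\tag{3.5}$$

*Proof.* On $\mathcal X$ we have $\|y_k\|_1\le\sqrt m\,C\alpha_k$, and each $y_{k,i}$ is $\beta_kL_c$-Lipschitz. Varying one factor at a time shows that the three terms of $\nabla^2\phi_k$ in (3.3) are Lipschitz on $\mathcal X$ with constants
$$L_H^f,\qquad\sqrt m\,C\alpha_kL_H^c+m\beta_kL_cL_g^c,\qquad2m\beta_kL_cL_g^c.$$
These add up to $M_k\le\sigma_k/6$.

Now drop the subscript $k$ except on the iterates. Condition B gives $\|\nabla\phi(x_k)-g\|\le\sigma r^2/324$ and $\|\nabla^2\phi(x_k)-H\|\le\sigma r/324$. Since $\|s\|=t\le r$, the Lipschitz bound and (1.3) yield

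$$\begin{aligned}
\phi(x_{k+1})-\phi(x_k)&\le q(s)-\tfrac16\sigma t^3+\tfrac1{36}\sigma t^3+\tfrac1{216}\sigma r^3,\\
\|\nabla\phi(x_{k+1})-g-Hs\|&\le\big(\tfrac1{12}+\tfrac2{324}\big)\sigma r^2\le\tfrac12\sigma r^2,\\
\|\nabla^2\phi(x_{k+1})-H\|&\le\big(\tfrac16+\tfrac1{324}\big)\sigma r\le\sigma r.
\end{aligned}$$

Condition A supplies one bound for each line:

- By (2.1b) and $q(s^*)\le q(0)=0$, we have $q(s)\le\sigma r^3/18$.
- By (2.1c), we have $\|g+Hs\|\le\frac32\sigma r^2$.
- The Hessian of $\|d\|^3/6$ has norm $\|d\|$, so $0\preceq\nabla^2q(s^*)\preceq H+\sigma\|s^*\|I$. As $\|s^*\|\le2r$ by (2.1a), we have $H\succeq-2\sigma rI$.

Substituting these bounds gives (3.4) and (3.5). □

The second lemma limits how long the stopping test can keep failing.

**Lemma 3.2.** *Under the hypotheses of Lemma 3.1, if ICPD reaches iteration $K\ge N$, then*
$$\sum_{k=N}^{K-1}\sigma_k=\mathcal O(\bar\epsilon^{-3}\sigma_K).\tag{3.6}$$

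*Proof.* We first show that $t_k^3\le T:=1+26B$ for all $k\le K$. Let $t_j$ be the largest of $t_1,\dots,t_K$. If $t_j>1$, then $r_j=t_j$, so (3.4) and (3.2) give $\frac{17}{216}\sigma_jt_j^3\le2B\sigma_j$. Hence $t_j^3\le26B$, which proves the claim.

Define the potential
$$V_k:=\phi_k(x_k)-C^2\alpha_k-\tfrac{15}{216}\sigma_k\big(T-t_{k-1}^3\big).$$

Let $N\le k<K$. The parameter updates change the AL value by
$$\phi_{k+1}(x_{k+1})-\phi_k(x_{k+1})=\Big(\rho_k+\frac{\beta_{k+1}-\beta_k}2\Big)\|c(x_{k+1})\|^2\le C^2(\alpha_{k+1}-\alpha_k).$$
Since $\sigma_{k+1}\ge\sigma_k$ and $T\ge t_k^3$, this gives the first inequality below, and (3.4) gives the second:

$$\begin{aligned}
V_{k+1}&\le\phi_k(x_{k+1})-C^2\alpha_k-\tfrac{15}{216}\sigma_k\big(T-t_k^3\big)\\
&\le V_k+\frac{\sigma_k}{216}\big(13r_k^3-15t_{k-1}^3-15t_k^3\big).
\end{aligned}$$

The stopping test failed at iteration $k$, so $\bar\epsilon^3\le r_k^3\le t_{k-1}^3+t_k^3$. Therefore $V_{k+1}\le V_k-\sigma_k\bar\epsilon^3/108$.

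By (3.2), $V_N\le B\sigma_K$ and $V_K\ge-(2B+T)\sigma_K$. Summing over $N\le k<K$ proves (3.6). □

Feasibility rests on the nonsingularity assumption of [7].

**Assumption 4.** $\nu\|c(x)\|\le\|\nabla c(x)c(x)\|$ for all $x\in\mathcal X$.

For $N=1$, the next theorem contains [7, Theorem 3.1].

**Theorem 3.1.** *Let Assumptions 1–4, Conditions A and B, and (3.1) hold, and let $N\ge1$. If*
$$\lim_{K\to\infty}\frac1{\alpha_K}\sum_{k=1}^{K-1}\alpha_k=\infty,\tag{3.7}$$
*then ICPD stops at some iteration $K$. Its output $x:=x_{K+1}$ and the multiplier $\hat\lambda:=\lambda_{K+1}+\beta_Kc(x)$ satisfy*

$$\begin{cases}
\|\nabla f(x)+\nabla c(x)\hat\lambda\|=\mathcal O(\alpha_K\bar\epsilon^2+\rho_K),\\[2pt]
\|c(x)\|=\mathcal O\big(\bar\epsilon^2+\beta_K^{-1}(R_K+1)\big),\\[2pt]
d^T\big(\nabla^2f(x)+\sum_i\hat\lambda_i\nabla^2c_i(x)\big)d\ge-\upsilon_K\|d\|^2\quad\text{for all }d\in\mathrm{Null}(\nabla c(x)^T),
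\end{cases}\tag{3.8}$$

*where $\upsilon_K=\mathcal O\big(\alpha_K\bar\epsilon+\rho_K\bar\epsilon^2+\rho_K\beta_K^{-1}(R_K+1)\big)$.*

*Proof.* Recall that $\alpha_k$ is nondecreasing and $\sigma_k=\Theta(\alpha_k)$. By Lemma 3.2, every iteration $K\ge N$ that ICPD reaches satisfies
$$\frac1{\alpha_K}\sum_{k=1}^{K}\alpha_k\le N+\mathcal O(\bar\epsilon^{-3}).\tag{3.9}$$
So (3.7) forces termination.

At the last iteration $r_K=\bar\epsilon$. Put $y:=y_K(x)$. For $d\in\mathrm{Null}(\nabla c(x)^T)$, relations (3.3) and (3.5) give
$$\|\nabla f(x)+\nabla c(x)y\|\le2\sigma_K\bar\epsilon^2,\qquad d^T\Big(\nabla^2f(x)+\sum_iy_i\nabla^2c_i(x)\Big)d\ge-3\sigma_K\bar\epsilon\|d\|^2.\tag{3.10}$$

As in [6, 7], Assumption 4 turns the gradient bound into a feasibility bound:
$$\nu\beta_K\|c(x)\|\le\|\nabla c(x)(y-\lambda_K)\|\le2\sigma_K\bar\epsilon^2+L_f+\sqrt m\,L_cCR_K.$$
Since $\sigma_K=\mathcal O(\beta_K+R_K)$ and $\bar\epsilon<1$, the second line of (3.8) follows.

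Finally, $\hat\lambda-y=\rho_Kc(x)$. Replacing $y$ by $\hat\lambda$ therefore changes the vector and the matrix in (3.10) by $\mathcal O(\rho_K\|c(x)\|)$ in norm. Bounding $\|c(x)\|$ by $C$ gives the first line of (3.8). Bounding it by the second line gives the third. □

We now insert the two parameter schedules of [7, Theorem 3.2].

**Theorem 3.2.** *Let Assumptions 1–4, Conditions A and B, and (3.1) hold. Let $\epsilon\in(0,1)$, let $\rho_k=k^{-\iota}$ with $\iota>1$, and consider the settings*
$$\text{(i)}\quad\bar\epsilon=\epsilon,\ \ \beta_k=k^{1/3};\qquad\qquad\text{(ii)}\quad\bar\epsilon=\epsilon^{3/2},\ \ \beta_k=k^{2/9}.$$

*(a) For every $1\le N\le\lceil\bar\epsilon^{-3}\rceil$, ICPD stops after $K=\mathcal O(\epsilon^{-3})$ iterations in setting (i), and after $K=\mathcal O(\epsilon^{-4.5})$ iterations in setting (ii).*

*(b) Suppose in addition that $K\ge\bar\epsilon^{-3}$, which the choice $N=\lceil\bar\epsilon^{-3}\rceil$ guarantees. Then the output is a $\kappa\epsilon$-FSP in setting (i) and a $\kappa\epsilon$-SSP in setting (ii), where $1\le\kappa=\mathcal O(1)$.*

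*Consequently, with $\epsilon/\kappa$ in place of $\epsilon$ and $N=\lceil\bar\epsilon^{-3}\rceil$, ICPD finds an $\epsilon$-FSP in $\mathcal O(\epsilon^{-3})$ iterations and an $\epsilon$-SSP in $\mathcal O(\epsilon^{-4.5})$ iterations.*

*Proof.* Both settings have the form $\bar\epsilon=\epsilon^p$ and $\beta_k=k^{1/(3p)}$, with $p=1$ or $p=3/2$. As $\sum_k\rho_k<\infty$, we have $R_k=\mathcal O(1)$ and $\alpha_k=\Theta(k^{1/(3p)})$. The left side of (3.9) is therefore $\Theta(K)$. Hence (3.7) holds and $K=\mathcal O(\epsilon^{-3p})$, which proves (a).

If also $K\ge\epsilon^{-3p}$, then $\alpha_K$ and $\beta_K$ are $\Theta(\epsilon^{-1})$, and $\rho_K\le\epsilon^{3p}$. The three tolerances in (3.8) become
$$\mathcal O(\epsilon^{2p-1}),\qquad\mathcal O(\epsilon),\qquad\upsilon_K=\mathcal O(\epsilon^{p-1}).$$
Taking $p=1$ and $p=3/2$ proves (b). □

**Remark 3.1.** The factor $\kappa$ is also implicit in [7], where the accuracy is read off from the $\mathcal O$-estimates (3.8). The lower bound on $K$ does not appear there, but it cannot be omitted.

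Take $n=m=1$, $f(x)=-\sin x$, $c(x)=x+1$, $x_1=0$ and $N=1$. Use exact derivatives and exact subproblem solutions. In both settings $\beta_1=1$, so $g_1=0$, $H_1=1$ and $s_1=0$. For every $\epsilon$, the algorithm stops at $K=1$ and returns a point with $c(x_2)=1$.

Assumptions 1–4 hold here, also in the form given in [7], with $\mathcal X=(-1,1)$, $C=2$, $\nu=1$ and any Lipschitz constants that are at least $1$. Hypothesis (1.2) does not exclude the example either. For $\mu=1/72$ it reads $\sigma_{k-1}\ge\frac56\sigma_k$. This holds along the whole schedule when $L_H^f$ is large, because the increments of $\sigma_k$ are bounded independently of $L_H^f$.

**Remark 3.2.** Hypothesis (1.2) can fail for the schedules of Theorem 3.2, so removing it widens the result. It implies $\sigma_2<\frac32\sigma_1$, whereas $\sigma_2/\sigma_1\to\alpha_2/\alpha_1>2$ as $L_H^c\to\infty$. Table 1 summarizes the differences between the two proofs.

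| Ingredient | Proof in [7] | Present proof |
|---|---|---|
| Cubic model | Global optimality conditions, quoted | Only $q_k(s_k^*)\le0$ and $\nabla^2q_k(s_k^*)\succeq0$ |
| Changing parameters | Split and reindexed sum, two cases, hypothesis (1.2) | One monotone potential |
| Stationarity | Separate gradient and Hessian estimates across the primal and dual updates | The same expansion that gives descent |

Table 1: Comparison of the two proofs.

## 4 Conclusion

We have derived the termination and stationarity guarantees of ICPD from a one-step estimate and a monotone potential. The one-step estimate bounds the step lengths, and this bound lets the potential absorb every increase of the parameters. Under Assumptions 1–4, Conditions A and B and the schedules of [7], the iteration bounds $\mathcal O(\epsilon^{-3})$ and $\mathcal O(\epsilon^{-4.5})$ follow. The output is approximately stationary for (1.1) provided that the algorithm does not stop before iteration $\bar\epsilon^{-3}$.

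## References

[1] Z. Chen, Z. Hu, Q. Li, Z. Wang, and Y. Zhou. A cubic regularization approach for finding local minimax points in nonconvex minimax optimization. *arXiv:2110.07098*, 2021.

[2] F. Goyens and G.N. Grapiglia. Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints. *arXiv:2601.02134*, 2026.

[3] C. He, Z. Lu, and T.K. Pong. A Newton-CG based augmented Lagrangian method for finding a second-order stationary point of nonconvex equality constrained optimization with complexity guarantees. *SIAM J. Optim.*, 33(3):1734–1766, 2023.

[4] Y. Nesterov and B.T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 108:177–205, 2006.

[5] J. Nocedal and S.J. Wright. *Numerical Optimization*. Springer, second edition, 2006.

[6] M.F. Sahin, A. Eftekhari, A. Alacaoglu, F. Latorre, and V. Cevher. An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints. *NeurIPS*, 32, 2019.

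[7] X. Wang. Complexity analysis of inexact cubic-regularized primal-dual methods for finding second-order stationary points. *Optimization Online*, 2024.

[8] Z. Wang, Y. Zhou, Y. Liang, and G. Lan. A note on inexact condition for cubic regularized Newton's method. *arXiv:1808.07384*, 2018.

[9] Y. Xie and S.J. Wright. Complexity of proximal augmented Lagrangian for nonconvex optimization with nonlinear equality constraints. *J. Sci. Comput.*, 86:38, 2021.
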